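# Safety Verification of Parameterised Multi-Agent Systems with Proportional Thresholds: a Dichotomy for Presburger Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety of parameterised multi-agent systems, in which an environment interacts with unboundedly many instances of finite-state templates, when guards may count agents. Our basic guards compare the number of agents in a single local state with a rational fraction of the population of its template, or test that number modulo a constant. We prove that safety with these guards is PSPACE-complete under the interleaved semantics, and under the concurrent semantics if protocols do not compare agent identifiers. Without that restriction, the concurrent case is undecidable even with no counting guards. In the decidable cases, an unsafe system is already unsafe with exponentially many agents, and the set of unsafe population sizes is effectively Presburger definable.

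We then determine which Presburger predicates on the counts of one template can be added to the basic guards. A predicate that agrees with a Boolean combination of basic guards, outside a small and explicitly described set of exceptions, preserves all these results. Every other predicate makes safety undecidable, already with four templates, and it is decidable which case applies. For example, "a majority is in state $p$" is admissible, whereas "a majority is in state $p$ or $q$" is not.

## 1 Introduction

The designer of a swarm usually knows how each agent behaves, but not how many agents will be deployed. Verification must then cover all population sizes at once. Felli, Gianola and Montali [9] formalise this setting as *parameterised multi-agent systems* (PMASs) and check safety by SMT-based backward search. Under their *interleaved* semantics any set of agents may move in a step, and the search is sound and complete. Under their *concurrent* semantics every agent that can move must do so, and the search may report spurious violations. They list two extensions among their future work: going beyond interleaving, and adding cardinality constraints.

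Both are needed for collective decisions, where agents act in rounds and react to quorums. They also remove the monotonicity behind the usual decision procedures, since one additional agent can destroy a majority. In this paper we show that a natural class of counting guards is nevertheless decidable, and we determine exactly how far it can be extended by Presburger predicates on the counts of a template.

The positive result treats a run as a flow in a layered network. Rounding this flow gives a bounded sample of the population that approximates all its proportions throughout the run. The rounding error is a circulation, and a finite automaton can check whether a suitable circulation exists. For the negative result, we show that any predicate outside our class lets a population either add a constant to a stored quantity or multiply it by a constant.

Section 2 discusses earlier work. Section 3 defines PMASs with cardinality constraints, and Section 4 represents their runs as flows. Section 5 states the verification results, and Section 6 concludes. Proofs that are only sketched in the text are given in full in the Appendix.

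**Example scenario.** In the scenario of [9], robots approach a cannon through one of two waypoints, A and B, where they may be destroyed. Suppose that the cannon fires at A only when more than a third of the original swarm is alive there, and that robots leave B only when at least half of the swarm is alive at B. Each guard counts a single local state. Our results decide safety for all systems with such guards, subject to the restriction on identifiers in the concurrent case. They also compute exactly which swarm sizes can reach the target.

Now consider the guard "more than half of the swarm has been destroyed". It adds up two local states, *destroyed at A* and *destroyed at B*. Once guards of this shape are allowed, safety is undecidable.

## 2 Related Work and Contribution

### 2.1 Parameterised verification

Eichler, Jacobs and Weil-Kennedy [7] prove PSPACE-completeness for a broad class of systems, including synchronous ones, whose guards test the presence or absence of processes. For these systems it suffices to record which states are occupied. This abstraction is not exact for proportional guards.

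Threshold automata [14] do compare quantities with fractions of the population, and their reachability problem is NP-complete [1]. This relies on the tested variables never decreasing. In the synchronous threshold automata of Stoilkovska et al. [18], guards count the current occupants of sets of locations. Reachability is undecidable there, and verification proceeds by establishing a diameter bound for the given algorithm. Eichler and Jacobs [6] prove undecidability for threshold automata with synchronous actions. Cutoffs [15] and syntactic characterisations [3] are known for consensus in fragments of the Heard-Of model. These results restrict both the algorithm and the property, and are incomparable with ours.

Several ingredients of our proofs have precedents. Layered flow networks are used for population control in [5, 10], and [10] applies flow integrality to populations. Rounding a fractional flow to obtain an almost proportional integral one is the idea of Baranyai [4]. Regularity of traces is proved for a different infinite-state model, continuous counters, in [2]. Storing a counter in an exponent is standard for hybrid automata [13].

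### 2.2 PMAS verification

Relative to [9] and to the work above, our contributions are as follows.

- **In the guards.** We decide safety with upper and lower proportional thresholds on single states, whose counts may rise and fall without restriction. We assume no diameter bound and no restriction on cycles.
- **In the execution semantics.** The procedure is exact for interleaved PMASs, and for concurrent PMASs whose protocols do not compare identifiers. With identifier comparisons, the concurrent model of [9] is undecidable. This last observation is elementary and in the spirit of [8].
- **In the decidability guarantees.** We classify every extension of our basic guards by Presburger predicates on one template. To our knowledge, neither this classification nor the decidability of the basic guards was known.

## 3 PMASs with Cardinality Constraints

**Definition 3.1.** A *template* is a tuple $\langle Q,q^0,\mathcal A^{loc},\mathcal A^{syn},P,\delta\rangle$. Here $Q$ is a finite set of local states, $q^0$ is the initial state, and $\mathcal A^{loc},\mathcal A^{syn}$ are disjoint finite sets of local and synchronisation actions. The protocol $P$ assigns an agent formula to each action, and $\delta$ maps a state and an action to a state. A *PMAS* consists of agent templates $T_1,\dots,T_r$ and an environment template, with disjoint state sets and a common set $\mathcal A^{syn}$.

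A *snapshot* assigns local states to one environment and to $n_t$ agents of each template $T_t$. It is *initial* if all these participants are in their initial states. The *population vector* $(n_1,\dots,n_r)$ is arbitrary, but fixed during a run. We write $\#q$ for the number of agents in state $q$, and $|y|$ for the sum of the entries of a vector $y$, called its *size*.

### 3.1 Agent formulae

A *cardinality predicate* is a Presburger-definable set $C\subseteq\mathbb N^{k+1}$ with $k\ge1$. For distinct states $q_1,\dots,q_k$ of one agent template $T_t$, the atom $C[q_1,\dots,q_k]$ holds if $(y_0,\dots,y_k)\in C$, where
$$y_i=\#q_i\quad(1\le i\le k),\qquad y_0=n_t-y_1-\dots-y_k .$$
Thus $y_0$ counts the agents of $T_t$ in all other states, and $|y|=n_t$. The *basic atoms* are
$$\#q\bowtie\rho\, n_t\qquad\text{and}\qquad \#q\equiv a \pmod m,$$
with ${\bowtie}\in\{<,=,>\}$ and $\rho$ rational. Their constants are written in binary. Agent formulae follow the grammar
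$$\psi ::= \mathit{st}(j)=q \mid j_1=j_2 \mid C[q_1,\dots,q_k]\mid\neg\psi\mid\psi\vee\psi ,$$
where $j,j_1,j_2$ are identifier variables or the constants $\mathit{self}$ and $\mathit{env}$. As in [9], identifier variables are existentially quantified at the outermost level. A formula is *anonymous* if it has no atom $j_1=j_2$.

*Remark.* The formulae of [9] also mention template variables and uninterpreted read-only relations. There, the finitely many local states determine the values of all variables. Hence only finitely many interpretations are relevant, and each turns these atoms into Boolean combinations of atoms $\mathit{st}(j)=q$. Our decidability results carry over by enumerating the interpretations. Our complexity bounds refer to the syntax above.

### 3.2 Concurrent and interleaved PMASs

An action $\alpha$ is *enabled* for a participant if $P(\alpha)$ holds with that participant as $\mathit{self}$.

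**Definition 3.2** (following [9]). In an *interleaved* step, every participant either idles or executes an enabled action and moves according to $\delta$. Either all executed actions are local, or they all equal one synchronisation action $\alpha$, which is executed by the environment and at least one agent.

A *concurrent* step satisfies one further condition. In the local case, a participant idles only if it has no enabled local action. In the synchronising case, it idles only if $\alpha$ is not enabled for it.

A PMAS is *unsafe* for a goal formula if, for some population vector, a snapshot satisfying the goal is reachable from the initial snapshot. In a goal, $\mathit{self}$ is treated as a variable.

Fix a finite set $\Gamma$ of cardinality predicates. We write $\mathrm{Safe}_{int}(\Gamma)$ for the safety problem of interleaved PMASs whose cardinality atoms, in protocols and goal, are basic or use a predicate of $\Gamma$. We write $\mathrm{Safe}_{con}(\Gamma)$ for the same problem on concurrent PMASs with anonymous protocols. Goals need not be anonymous.

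### 3.3 Tame predicates

**Definition 3.3.** A subset of $\mathbb N^{k+1}$ is *proportional* if it is a Boolean combination of conditions
$$y_i\bowtie\rho|y|\ \ (i\ge1),\qquad y_0=0,\qquad y_i\equiv a\ (\mathrm{mod}\ m)\ \ (i\ge0).$$
It is *rigid* if, for some constant $c$, all its points satisfy $y_0\le c$ and it has at most $c$ points of each size. A cardinality predicate is *tame* if its symmetric difference with some proportional set is rigid.

Proportional predicates can be expressed with basic atoms. A rigid predicate holds for only boundedly many distributions of a given population over the states of a template.

*Example.* Writing $n$ for $n_t$, the predicates $\#q>2n/3$, "$\#p+\#q$ is odd" and $\#q\ge n-3$ are tame. By the criterion at the end of Appendix A.4, none of the following is tame:
$$\#q\ge2,\qquad 2\,\#q=n+1,\qquad \#p>\#q,\qquad \#p+\#q>n/2 .$$

## 4 PMASs as Network Flows

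Fix a PMAS and a goal whose cardinality atoms are basic or come from a fixed finite set of tame predicates. Let $s$ bound the number of states of a template, and let $\kappa$ exceed the number of identifier variables in every formula. We consider one agent template at a time.

### 4.1 Profiles

Let $N\ge1$ and $D\ge N\kappa$ be integers, and put $n_0=2sD$. A *configuration* is a vector $x\in\mathbb N^Q$ of counts.

**Definition 4.1.** A configuration $x$ of size $n>n_0$ is *critical* if for every $q$ there is an integer $j_q$ with $|Nx_q-j_qn|\le D$. These integers are then unique. The *profile* of $x$ records:

- for each $q$, the residue $x_q\bmod N$ and the floor and ceiling of $Nx_q/n$;
- whether $x$ is critical and, if so, all pairs $(j_q,\,Nx_q-j_qn)$.

If $n\le n_0$, the profile of $x$ is $x$ itself.

We use the fact that every Presburger set is effectively a finite union of *linear sets* $b+\mathbb Np^1+\dots+\mathbb Np^i$ with linearly independent non-negative periods [11, 12].

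**Lemma 4.2.** *There are $N$ and $D$, with polynomially many bits, such that every cardinality atom can be evaluated from the profile in polynomial time.*

*Proof.* Write each tame predicate as the symmetric difference of a proportional set and a rigid set $X$, which is Presburger definable. A linear set with independent periods $p,p'$ contains the $\lambda+1$ points $b+i|p'|p+(\lambda-i)|p|p'$, all of one size. So $X$ is a finite union of points $b$ and rays $b+\mathbb Np$. Moreover $p_0=0$, since $y_0$ is bounded on $X$.

Let $N$ be the product of all denominators, moduli and sizes $|p|$ involved. Choose $D\ge N\kappa$ with $D\ge N|b|$ for all these $b$. The profile then determines all proportional conditions.

For $n>n_0$ the isolated points are irrelevant. A vector $y$ of size $n$ lies on a ray exactly when $|p|$ divides $n-|b|$ and
$$Ny_i-\frac{Np_i}{|p|}\,n=Nb_i-\frac{Np_i}{|p|}\,|b|\qquad(1\le i\le k).$$
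The right-hand sides have absolute value at most $D$. On the ray, each state not mentioned in the atom satisfies $Nx_q\le Nb_0\le D$. So only critical configurations lie on a ray, and for these the profile decides membership. ∎

The profile does not determine future behaviour. Split a population into two exact halves, and split each half into two non-empty groups. Merging the first two groups gives exactly half of the population. Other configurations with four groups below $n/2$ would give a majority. The analysis must therefore keep information about how a configuration was reached.

### 4.2 Histories

For $\ell\ge1$, consider the network with layers $0,\dots,\ell$ and two kinds of edges:

- a *load edge* $(i,q)^-\to(i,q)^+$ for each layer $i$ and state $q$;
- a *move edge* $(i,q)^+\to(i+1,q')^-$ for each $i<\ell$ and all states $q,q'$.

A *flow of value $n$* is a function on edges with two properties. In layers $0$ and $\ell$, it equals $n$ on the load edge of $q^0$ and $0$ on the other load edges. It is conserved at all vertices except the $(0,q)^-$ and $(\ell,q)^+$. Negative values are allowed, and a flow of value $0$ is a *circulation*.

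A *history* is a non-negative integral flow. The loads in layer $i$ form a configuration $x^i$, and we call the layer critical if $x^i$ is. A run yields one history per template once we append a fictitious step that returns all agents to $q^0$.

A *letter* is a triple $(\pi,S,u)$ consisting of a profile, a set $S\subseteq Q\times Q$ and a vector $u\in\{0,\dots,\kappa\}^Q$. A history *matches* the word $(\pi_i,S_i,u_i)_{0\le i\le\ell}$ if, for each $i$, the configuration $x^i$ has profile $\pi_i$ and satisfies $x^i\ge u_i$, and $S_i$ is the set of moves out of layer $i$ with positive flow.

**Lemma 4.3 (Sampling).** *For every history $f$ of value $n>n_0$ there is a history $g$ of value $N$ such that $d=Nf-ng$ satisfies $|d(e)|<n$ on all edges $e$, and $|d(e)|\le D$ on the load edges of critical layers.*

*Proof.* Layers $0$ and $\ell$ are critical. Call the part of the network between two consecutive critical layers, including their load edges, a *segment*. Put $\varphi=Nf/n$.

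On one segment, consider the real functions that are conserved at inner vertices, have total load $N$ per layer, and lie between $\lfloor\varphi\rfloor$ and $\lceil\varphi\rceil$ on each edge. They form a network flow polytope with integral bounds, so its vertices are integral [17]. Write $\varphi$ as the expectation of a random vertex $g$.

Let $e$ be one of the at most $2s$ boundary load edges, and let $j$ be the integer within $D/n$ of $\varphi(e)$. Then $g(e)\ne j$ with probability $|\varphi(e)-j|\le D/n$. As $2sD<n$, some vertex takes the nearest integer on every boundary load edge. The vertices so chosen for adjacent segments agree on their common layer, and together they form $g$. ∎

### 4.3 Certificates

We split the error $d$ into a bounded part $h$ and a circulation $c$. Of $c$ we keep only the signs and residues.

**Definition 4.4.** A *certificate* consists of a residue $\nu\in\mathbb Z_{N^2}$ and edge labels
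$$g(e)\in\{0,\dots,N\},\quad h(e)\in\{-sD,\dots,sD\},\quad\sigma(e)\in\{-1,0,1\},\quad\gamma(e)\in\mathbb Z_{N^2},$$
subject to the following conditions.

- **(C1)** $g$ is a flow of value $N$, $h$ is a circulation, and $\gamma$ is a circulation modulo $N^2$ that vanishes wherever $\sigma$ does.
- **(C2)** Form the digraph $H_\sigma$ by keeping the edges with $\sigma=1$, reversing those with $\sigma=-1$, and deleting the rest. Every edge of $H_\sigma$ lies on a directed cycle.
- **(C3)** $\nu g+h+\gamma\equiv0\pmod N$ on every edge.
- **(C4)** If $g(e)=0$, then $h(e)\ge0$ and $\sigma(e)\ge0$.

Let $\theta(e)$ be $\sigma(e)$ if this is non-zero, and the sign of $h(e)$ otherwise. The certificate *describes* a word, whose profiles are those of sizes above $n_0$, if its letters obey these rules.

1. On the load edge of $q$, the residue $x_q\bmod N$ is $(\nu g+h+\gamma)/N$.
2. On that edge, $Nx_q/n$ equals $g$ if $\theta=0$, and otherwise lies strictly between $g$ and $g+\theta$.
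3. A layer is critical exactly when $\sigma=0$ and $|h|\le D$ on all its load edges. Its pairs are then $(g,h)$.
4. A move belongs to $S_i$ exactly when $g>0$ or $\theta>0$ on its edge.
5. If $g=\sigma=0$ on the load edge of $q$ in layer $i$, then $Nu_i(q)\le h$.

## 5 Verification

### 5.1 Soundness and Completeness

**Theorem 5.1.** *A word is matched by a history of some value $n>n_0$ with $n\equiv\nu\pmod{N^2}$ if and only if it is described by a certificate with residue $\nu$. In that case $n$ can be taken polynomial in $\ell,s,N,D$.*

*The words matched by histories form a regular language. It is accepted by a nondeterministic automaton whose states have $\mathrm{poly}(s,\log N,\log D)$ bits and whose transitions can be checked in polynomial space.*

*Proof sketch.* Decompose the sampling error into cycles and boundedly many paths per segment. The paths give $h$, and the cycles give $\sigma$ and $\gamma$. Conversely, (C2) provides a circulation with the prescribed signs and residues, which we add to a large multiple of $g$. Condition (C2) can be checked layer by layer. See Appendix A.1. ∎

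**Theorem 5.2.** *If every predicate in $\Gamma$ is tame, then $\mathrm{Safe}_{int}(\Gamma)$ and $\mathrm{Safe}_{con}(\Gamma)$ are PSPACE-complete. Every unsafe instance is unsafe for a population vector whose entries are at most exponential in the size of the input.*

*Proof sketch.* The letters contain enough information to check that a step is legal. We run the automata of Theorem 5.1 in parallel with the environment. See Appendix A.2 for the upper bounds and Appendix A.3 for hardness. ∎

Adding one agent may destroy a run. Adding $N$ copies of the sample of Lemma 4.3 does not, and this lets us compute all unsafe populations.

**Theorem 5.3.** *For every instance covered by Theorem 5.2, the set of unsafe population vectors is effectively Presburger definable.*

*Proof.* Let $f$ be a history of value $n>n_0$, and take $g,d$ from Lemma 4.3. The history $f'=f+Ng$ has value $n'=n+N^2$ and satisfies $Nf'-n'g=d$. So $f'\ge f$ has the same support, residues, floors and ceilings as $f$. Critical layers keep their pairs. A non-critical layer has a load edge with $D<|d|<n-D$, so it remains non-critical. Hence $f'$ matches every word that $f$ matches.

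Partition the population vectors into finitely many classes by fixing, for each $t$, either a value $n_t\le n_0$ or the residue modulo $N^2$ of $n_t>n_0$. By the above and the correspondence between runs and words in Appendix A.2, the unsafe vectors are upward closed within each class.

Valk and Jantzen [19] show that the finitely many minimal elements of an upward-closed set $U\subseteq\mathbb N^i$ are computable if, for each $v\in(\mathbb N\cup\{\omega\})^i$, one can decide whether $U$ has an element below $v$. The product automaton of Appendix A.2 decides this. It stores exact configurations for the bounded templates and fixes $\nu$ for the others. ∎

In particular, one can decide safety under any Presburger assumption on the population sizes.

### 5.2 The Boundary of Decidability

**Theorem 5.4.** *If some predicate in $\Gamma$ is not tame, then $\mathrm{Safe}_{int}(\Gamma)$ and $\mathrm{Safe}_{con}(\Gamma)$ are undecidable. This holds already with four agent templates, anonymous formulae and only local actions. It is decidable whether a given cardinality predicate is tame.*

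*Proof sketch.* With basic atoms we isolate a part of the predicate that has a simple affine shape. Either it forces a count to differ from a proportional threshold by a non-zero constant, or it imposes a linear relation that single-state thresholds cannot express. The first case yields exact increments. The second yields multiplication up to a bounded error. Either suffices to simulate a two-counter machine. See Appendix A.4. ∎

Theorems 5.2 and 5.4 show that the tame predicates form the unique maximal class of cardinality predicates that can be added to the basic atoms while keeping safety decidable. Anonymity cannot be dropped from the concurrent case either.

**Proposition 5.5.** *Safety of concurrent PMASs with identifier comparisons is undecidable, even with two agent templates and no cardinality atoms.*

The proof is in Appendix A.3.

## 6 Conclusions and Future Work

Proportional thresholds on single states admit an exact safety procedure for interleaved PMASs and for concurrent PMASs with anonymous protocols. The only Presburger predicates on one template that can join these thresholds and congruences are the tame ones.

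The classification assumes that the basic atoms and several templates are available. It does not settle the status of a predicate used in isolation, or of systems with a single template. We have not treated liveness, atoms that mix the counts of different templates, or agents with infinite data, and the procedure has not been implemented.

## A Appendix

### A.1 Proof of Theorem 5.1

**From histories to certificates.** Let $f$ have value $n>n_0$, and take $g$ and $d=Nf-ng$ from Lemma 4.3. Then $d$ is a circulation.

Delete the load edges of the critical layers, and orient the remaining edges by the sign of $d$. Within each segment, conservation now fails at no more than $2s$ vertices, by at most $D$ at each. The total surplus is therefore at most $sD$. By flow decomposition [17], the flow in the segment is a sum of directed cycles and at most $sD$ simple directed paths of unit weight.

Let $c$ be the signed sum of the cycles of all segments, and put $h=d-c$. Both are circulations, and $|h(e)|\le sD$ on every edge. Each of $h(e)$ and $c(e)$ is zero or has the sign of $d(e)$. Put
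$$\sigma=\operatorname{sgn}c,\qquad\gamma=c\bmod N^2,\qquad\nu=n\bmod N^2 .$$
Conditions (C1) and (C2) hold by construction. Conditions (C3) and (C4) follow from $Nf=ng+h+c\ge0$ and the agreement of signs.

The same identity gives rules 1 and 5. Since $\theta=\operatorname{sgn}d$ and $|d(e)|<n$, rules 2 and 4 hold. On the load edges of a critical layer, $c=0$ and $|h|=|d|\le D$. Conversely, these conditions on all load edges of a layer make it critical. This is rule 3.

**From certificates to histories.** Let $E$ be the number of edges. Express $\gamma$ in the fundamental cycles of a spanning forest of the undirected graph underlying $H_\sigma$, with coefficients in $\{0,\dots,N^2-1\}$. This gives an integral circulation $c_0\equiv\gamma\pmod{N^2}$ that vanishes wherever $\sigma$ does and satisfies $|c_0(e)|\le N^2E$.

By (C2), summing one directed cycle through each edge of $H_\sigma$ gives an integral circulation $c_1$ with sign $\sigma$ and $|c_1(e)|\le E$. Put
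$$d=h+c_0+N^2\bigl(E+(s+1)D+1\bigr)\,c_1 .$$
Then $d$ has sign $\theta$. It equals $h$ where $\sigma=0$, and exceeds $D$ in absolute value elsewhere.

Choose the least $n\equiv\nu\pmod{N^2}$ with $n>n_0+D+\max_e|d(e)|$. This $n$ is polynomial in $\ell,s,N,D$. The flow $f=(ng+d)/N$ has value $n$, is integral by (C3), and is non-negative by (C4).

On each edge, $Nf$ is at distance $|d|$ from $ng$, and at distance more than $D$ from every other multiple of $n$. So $f$ has the profiles and supports given by rules 1–4. If $g(e)>0$ or $\sigma(e)\ne0$, then $Nf(e)>D\ge N\kappa$. Otherwise $Nf(e)=h(e)$. By rule 5, the lower bounds $u_i$ are met.

**The automaton.** For values $n\le n_0$, the automaton stores the configuration in binary. For larger values, it guesses a certificate layer by layer. All requirements except (C2) are local.

Call a loopless digraph *cyclic* if every edge lies on a directed cycle, that is, if reachability is symmetric. For a vertex $v$, obtain $H/v$ by deleting $v$ and adding an edge $a\to b$ whenever $a\to v\to b$ and $a\ne b$.

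**Lemma A.1.** *$H$ is cyclic if and only if $H/v$ is cyclic and $v$ has both an incoming and an outgoing edge, or neither.*

*Proof.* The two graphs have the same reachability relation on vertices other than $v$, which gives the forward direction. For the converse, edges that avoid $v$ belong to $H/v$, so they lie on cycles. Given an edge $a\to v$, choose an edge $v\to b$. Either $b=a$, or $a\to b$ is an edge of $H/v$ and hence $b$ reaches $a$. Edges leaving $v$ are symmetric. ∎

The automaton eliminates each vertex of $H_\sigma$ as soon as all its edges have been guessed, and checks the degree condition when it does so. It stores only $\nu$, the labels of one layer, and a digraph on $O(s)$ vertices. This proves Theorem 5.1. ∎

### A.2 Proof of the upper bounds in Theorem 5.2

We allow only letters $(\pi,S,u)$ in which $u(q)\ge1$ exactly for the states that $\pi$ declares occupied. Given an environment state and one letter per template, evaluate a formula *abstractly* as follows: use the snapshot with $u(q)$ agents in each state $q$, but read the cardinality atoms from the profiles.

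Consider a real snapshot with this environment state, these profiles, and $\#q\ge u(q)$ for all $q$. We have three facts.

1. Abstract truth implies real truth, because identifier variables are existential.
2. For anonymous formulae the converse holds, because the same states are occupied.
3. If $u(q)=\min(\#q,\kappa)$ for all $q$, the converse holds for every formula.

Take the product of the automata of Theorem 5.1 for all agent templates, and add the environment state. At each position $i<\ell-1$, the product guesses the move of the environment. For each pair in each set $S_i$, it also guesses an action, or idling, that realises the pair. It checks Definition 3.2 abstractly. At position $\ell-1$, which it guesses, it checks the goal instead.

An unsafe run gives an accepted word by fact 3. Here each pair is labelled by the choice of some agent making that move, preferring an agent that does not idle.

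Conversely, take an accepted word and a matching history for each template. The populations can be chosen independently, since each atom concerns one template. Move the agents according to the histories, each executing the label of its pair. Executed actions are enabled and the goal is reached, by fact 1. In the concurrent case, idling is justified by fact 2. So we obtain an unsafe run.

States of the product have polynomially many bits, and transitions can be checked in polynomial space. Emptiness is therefore in PSPACE. A shortest accepted word has at most exponential length, so Theorem 5.1 gives the exponential bound on populations. ∎

### A.3 Programs, hardness, and proof of Proposition 5.5

A *program* is a finite control-flow graph with an entry and an exit. Its *registers* are local states of agent templates. Each edge carries one of two instructions:

- a *test*, which is a Boolean combination of cardinality atoms;
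- $\mathrm{pour}(p,q)$, which moves any number of agents from $p$ to $q$ within one template.

A program is implemented by a PMAS as follows. The environment has a state for each control point and for each pour edge. It follows test edges and enters pour edges by guarded local actions. In the state of an edge $\mathrm{pour}(p,q)$, it has one local action, leading to the target of the edge. While it is in that state, agents in $p$ have two local actions: stay, and move to $q$. No other agent actions are enabled.

Under either semantics, the environment can reach the exit exactly when the program can. All formulae used are anonymous.

With emptiness tests and a spare register, a program can pour all agents, pour an amount satisfying a test, or pour at least $c$ agents as $c$ non-empty portions. Reversing all edges and all pours gives the *reverse* program, which computes the inverse relation.

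**Hardness in Theorem 5.2.** Reachability for programs over Boolean variables is PSPACE-hard. Represent each variable by a template with two registers, and check at the start that its population is non-empty. An assignment pours all agents into one register, and a variable is read by an emptiness test. ∎

**Proof of Proposition 5.5.** The environment can test that an agent formula $\psi$ holds, as above. We show that under the concurrent semantics it can also test that $\psi$ fails.

Add a clock template with states $0$ and $1$, and two environment states $a,a'$ for each such test. While the environment is in $a$, clock agents in $0$ have a single action, leading to $1$. In $a$, the environment has an action to a dead end, guarded by $\psi$, and an action to $a'$, guarded by $\mathit{st}(j)=1$. In $a'$, the clock agents must return to $0$ and the environment proceeds.

In the first step at $a$, the action to $a'$ is disabled. So the environment is forced into the dead end if $\psi$ holds. If $\psi$ fails and there is a clock agent, the environment idles once and then proceeds.

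Apply this to $\mathit{st}(j)=q$ and to $\mathit{st}(j_1)=q\wedge\mathit{st}(j_2)=q\wedge j_1\ne j_2$. We obtain the tests $\#q=0$ and $\#q=1$. A program can then move exactly one agent between a reservoir and a register, and test registers for zero. With enough agents it simulates any halting computation of a two-counter machine, and it never simulates an incorrect one. Halting is undecidable [16]. ∎

### A.4 Proof of Theorem 5.4

Fix a cardinality predicate $C\subseteq\mathbb N^{k+1}$. From now on, $s$ denotes a number of registers. A set $Y\subseteq\mathbb N^s$ is *testable* if a Boolean combination of basic atoms and $C$-atoms defines it when all agents of a template are in $s$ given registers.

For $X\subseteq\mathbb R^{k+1}$, let $\hat X$ be its preimage under
$$(z,z',y_1,\dots,y_k)\mapsto(z+z',y_1,\dots,y_k).$$
When $X\subseteq\mathbb N^{k+1}$, we take the preimage in $\mathbb N^{k+2}$. Both $C$ and $\hat C$ are testable.

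A *centre* of a rational subspace $W\subseteq\mathbb R^s$ is a non-zero $p\in W\cap\mathbb N^s$ that is positive in every coordinate not identically zero on $W$. Call $W$ *straight* if it is defined by equations of the form $y_i=\rho|y|$, and *slanted* otherwise. Put
$$L=\{v\in W:|v|=0\},\qquad V_I=\{v:|v|=0,\ v_i=0\text{ for }i\notin I\},$$
where $I$ is the set of coordinates not identically zero on $L$. Then $W=\mathbb Rp\oplus L$, and the equations $y_i=\rho|y|$ valid on $W$ define $\mathbb Rp\oplus V_I$. So $W$ is straight exactly when $L=V_I$.

A vector $y$ of positive size is *$\eta$-close* to $p$ if $\|y/|y|-p/|p|\|_\infty<\eta$. For rational $\eta$, this is testable. Given $W,p,\eta$ and an integer $m\ge1$, let
$$\mathrm{patch}(b)=\{y\in\mathbb N^s:\ y\in b+m(W\cap\mathbb Z^s),\ y\text{ is $\eta$-close to }p\}.$$

**Lemma A.2.** *If $C$ is not tame, there are $s,W,p,m,\eta$ as above for which one of the following holds.*

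*(a) $W$ is straight, $\dim W\ge2$, and for some $b\in\mathbb N^s\setminus W$ a testable set $Y$ differs from $\mathrm{patch}(b)$ in finitely many points.*

*(b) $W$ is slanted, and there are $w\in\mathbb R^s$, points $b^+,b^-\in\mathbb N^s$ of equal size, and testable sets $Y^+,Y^-$ with two properties: $Y^\pm$ contains all but finitely many points of $\mathrm{patch}(b^\pm)$, and $Y^\pm$ lies within bounded distance of $W\pm\mathbb R_{\ge0}w$.*

*Proof.* By quantifier elimination, write $C$ as a Boolean combination of congruences modulo some $m_0$ and integer inequalities $a\cdot y\ge\beta$. Obtain $C^\infty$ by replacing each inequality with $a\cdot y>0$ if $\beta>0$, and with $a\cdot y\ge0$ otherwise. For each $y$ and all sufficiently large $\lambda\equiv1\pmod{m_0}$,
$$\lambda y\in C\iff y\in C^\infty\iff\lambda y\in C^\infty. \tag{1}$$

Partition the non-zero points of $\mathbb R_{\ge0}^{k+1}$ into *faces* by the signs of all coordinates and all forms $a\cdot y$. For a face $F$, let $W_F$ be its span. Let $S_F\supseteq W_F$ be the subspace defined by those equations $y_0=0$ and $y_i=\rho|y|$, with $i\ge1$, that hold on $F$. Let $N$ be a common denominator of the finitely many $\rho$ that occur.

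Partition the same points into *cells* by the signs of $y_0$ and of all $Ny_i-j|y|$, for $i\ge1$ and $0\le j\le N$. Faces and cells are relatively open convex rational cones. Consider the condition:

$(*)$ Within each cell, membership in $C^\infty$ depends only on the residue class modulo $m_0$.

**Case 1: $(*)$ holds.** Then $C^\infty$ is proportional, so $X=C\mathbin\triangle C^\infty$ is not rigid. Hence $\hat X$ is testable and has unboundedly many points of equal size. Put $s=k+2$.

Write $\hat X$ as a finite union of linear sets with independent periods. Choose one with the most periods, say $b+\mathbb Np^1+\dots+\mathbb Np^i$. Then $i\ge2$. Let $W$ be the span of these periods. By maximality, the span of the periods of any other linear set either equals $W$ or meets it in a proper subspace. Choose a combination $p$ of $p^1,\dots,p^i$ with positive integer coefficients that avoids these proper subspaces. It is a centre of $W$.

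For small $\eta$, all but finitely many points of $\hat X$ that are $\eta$-close to $p$ belong to linear sets with span $W$. They therefore lie in finitely many translates of $W$. Choose $m$ so that:

- $m(W\cap\mathbb Z^s)\subseteq\mathbb Zp^1+\dots+\mathbb Zp^i$;
- $b+m\mathbb Z^s$ misses each of these translates $b'+W$ other than $b+W$.

For the second requirement, take an integer form that vanishes on $W$ but not at $b'-b$, and let $m$ exceed its absolute value there.

Let $Y$ be the set of points of $\hat X\cap(b+m\mathbb Z^s)$ that are $\eta$-close to $p$. It is testable and, up to finitely many points, contained in $\mathrm{patch}(b)$. Conversely, for small $\eta$ and large $y\in\mathrm{patch}(b)$, the vector $y-b$ is a combination of the periods with positive integer coefficients. So $y\in Y$.

Suppose that $b\in W$. For $y\in\mathrm{patch}(b)$, all multiples $\lambda y$ with $\lambda\equiv1\pmod{mm_0}$ then lie in the patch. The large ones lie in $\hat X$, contradicting (1). So $b\notin W$. If $W$ is straight, we have (a). Otherwise we have (b), with $w=0$, $b^\pm=b$ and $Y^\pm=Y$.

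**Case 2: $(*)$ fails.** Call a face $F$ *uniform* if, for each $p\in F$ and each residue class modulo $m_0$, membership in $C^\infty$ is constant on the points of that class in $S_F$ that are sufficiently close to $p$. We use the following observation twice.

$(\dagger)$ Let $O$ be a connected cone of non-zero non-negative vectors, open in a rational subspace $S$. Suppose that every point of $O$ lies in a uniform face $F$ with $S\subseteq S_F$. Then $C^\infty$ is constant on the points of $O$ in any one residue class.

Indeed, let $y\in O$ be in the class, and let $p\in O$ be integral. The points $y+m_0\mu p$ belong to the class and tend in direction to $p$ as $\mu\to\infty$. So the class is dense in direction in $O$. Uniformity then defines a locally constant truth value on $O$, which is constant by connectedness.

If a cell meets $F$, it is contained in $S_F$. Since $(*)$ fails, $(\dagger)$ shows that some face is not uniform. Choose such a face $F$ of maximal dimension, together with a witnessing class and point $p$, and put $W=W_F$.

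We may assume that $p$ is integral. To see this, take two points of the class in $S_F$ that are close to $p$ and have different truth values. Adding a large multiple of $m_0p'$, for any integral $p'\in F$, preserves their signs and residues and brings them close to $p'$. The integral point $p$ is a centre of $W$.

Let $\Omega$ be the set of points of $S_F$ that are $\eta$-close to $p$. Take $\eta$ so small that all forms and coordinates that are non-zero on $F$ keep their signs on $\Omega$. Coordinates vanishing on $F$ vanish on $S_F$. So $\Omega$ consists of non-negative vectors, and $\Omega\cap W\subseteq F$.

Each point of $\Omega\setminus W$ lies in a face $F'\ne F$ whose closure contains $F$. This face has larger dimension, so it is uniform, and $S_F\subseteq S_{F'}$. By $(\dagger)$, $C^\infty$ is constant on our class in each component of $\Omega\setminus W$. It is also constant on our class in $\Omega\cap W$. As $F$ is not uniform at $p$, we have $W\ne S_F$, and one of two situations occurs.

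- **(i)** The class has one truth value on $\Omega\setminus W$, and it meets $\Omega\cap W$, where it has the opposite value. Let $y$ be a point of the class in $\Omega\cap W$.
- **(ii)** $W$ is a hyperplane in $S_F$, and the class has different truth values on its two sides. Let $y$ be any point of the class in $\Omega$.

We now pass from $C^\infty$ to $C$. Let $b=\lambda y$, where $\lambda\equiv1\pmod{m_0}$ exceeds all $|\beta|$. Let $m$ be a multiple of $m_0$ that exceeds $|a\cdot b|+|\beta|$ for every inequality. On $b+m\mathbb Z^{k+1}$, each form $a$ is either zero or larger than $|\beta|$ in absolute value. So $C$ and $C^\infty$ agree there. For each truth value, the points of $\Omega\cap(b+m\mathbb Z^{k+1})$ with that value therefore form a testable set.

In situation (i), let $Y^+=Y^-$ be the set for the value taken on $W$, and put $b^\pm=b$ and $w=0$.

In situation (ii), choose an integral $w\in S_F\setminus W$ of size zero. Let $Y^\pm$ be the set for the value taken on the side of $\pm w$. Put $b^\pm=b\pm m\mu w+m\mu'p$, where $\mu$ is large enough to reach that side and $\mu'$ is large enough to make the point non-negative.

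In both situations, $Y^\pm$ has the two properties in (b). It remains to obtain a slanted subspace. If $y_0=0$ on $F$, the equations $y_i=\rho|y|$ valid on $W$ define $S_F\ne W$. So $W$ is slanted.

If $y_0>0$ on $F$, pass to $k+2$ registers. Replace $W$ by $\hat W$, and $p$ by a preimage of $2p$ with $z,z'>0$. Replace $b^\pm$ by preimages in $\mathbb N^{k+2}$, and $w$ by any preimage. Replace $\eta$ by $\eta/2$, and $Y^\pm$ by the points of $\hat Y^\pm$ that are $\eta/2$-close to the new centre.

The new sets are testable, because the new closeness condition implies the old one and the equations of $S_F$ constrain only $y_1,\dots,y_k$. The two properties are preserved. No equation $z=\rho|y|$ or $z'=\rho|y|$ holds on $\hat W$. The valid equations thus define $\hat S_F\ne\hat W$, and $\hat W$ is slanted. ∎

In the remaining constructions, each template has a reservoir (its initial state), a register $R$, and work registers. It *holds* $x$ if $R$ contains $x$ agents and the reservoir contains all the others. Subprograms begin and end by checking that the work registers are empty. The main program first checks that each population exceeds a suitable constant, so finitely many exceptional points do not matter. We write $n$ for the population of the template at hand.

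**Lemma A.3.** *In case (a), halting of two-counter machines reduces to unsafety with two agent templates.*

*Proof.* Put $\rho_i=p_i/|p|$. We have $W=\mathbb Rp\oplus V_I$, where $I$ has at least two elements, say $1$ and $2$. As $b\notin W$, there is $j\notin I$ with $d=b_j-\rho_j|b|\ne0$. Every point of the patch of size $n$ satisfies $y_j=\rho_jn+d$.

The points $b+m(\lambda p+\mu(\mathbf e_1-\mathbf e_2))$ show that some positive $\varepsilon<\min(\rho_1,1-\rho_1)$ has the following property. For all large $n\equiv|b|\pmod{m|p|}$, every integer $x$ with
$$x\equiv b_1\pmod m,\qquad|x-\rho_1n|\le\varepsilon n \tag{2}$$
is the first coordinate of a point of $Y$ of size $n$.

Put $M=m|p|$ and $g=\gcd(|b|,M)$. Fix $\Pi=g\pi$, where $\pi\equiv1\pmod M$ is so large that $m/\Pi\le\varepsilon$. By Dirichlet's theorem, there are infinitely many primes $u>m$ with $u\equiv|b|/g\pmod{M/g}$. Call the sizes $n=\Pi u$ *good*. They satisfy $n\equiv|b|\pmod M$.

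We use two subprograms.

- A *shift* moves exactly $n/\Pi$ agents into or out of $R$.
- A *round* uses $R$ as register $1$, distributes the reservoir over registers $2,\dots,s$, and tests $Y$. It then pours all of register $j$ into $R$ and empties the other work registers into the reservoir.

A round adds exactly $\rho_jn+d$ to $R$. The program $\mathrm{Add}$ performs $|p|$ rounds, with at most $\Pi$ shifts before each round and after the last. Its finite control ensures that the signed number of shifts is $-p_j\Pi$. Every execution therefore changes the held value by
$$|p|(\rho_jn+d)-p_jn=|p|\,d,$$
a non-zero integer independent of $n$.

For large good $n$, $\mathrm{Add}$ can be executed whenever the initial and intended final values lie in $[0,n]$. Before each round, shifts can reach $m$ values spaced $u$ apart, all within $mu\le\varepsilon n$ of $\rho_1n$. Since $u$ is coprime to $m$, one of them satisfies (2). After the last round, the current and intended values differ by $u$ times the outstanding number of shifts. Both lie in $[0,n]$, so at most $\Pi$ shifts remain.

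Thus $\mathrm{Add}$ and its reverse implement a counter stored as a multiple of $|p|\,|d|$, with zero test $\#R=0$. Every execution is faithful, and any halting computation can be simulated with large good populations. ∎

**Lemma A.4.** *In case (b), halting of two-counter machines reduces to unsafety with four agent templates.*

*Proof.* Write $y(A)=\sum_{i\in A}y_i$.

**Step 1: a linear relation.** We find an integral $v\in L$, a set $B$, an index $a\in B$, and pairwise disjoint sets $A_1,\dots,A_r$ avoiding $a$, such that:

- $v_a>0$ and $\alpha:=v(B)/v_a>1$;
- the forms $y(A_i)$ are independent on $L$, and their common kernel in $L$ is $\mathbb Rv$.

Suppose that some non-zero $v\in L$ of minimal support has at least three non-zero entries. After negating $v$ if necessary, at least two entries are positive. Let $B$ be the set of positive positions, and choose $a\in B$. Take for the $A_i$ the singletons outside the support of $v$.

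Otherwise, $L$ is spanned by vectors $\mathbf e_i-\mathbf e_j$, since every subspace is spanned by its vectors of minimal support. So $L$ is the direct sum of the spaces $V_J$ over the blocks $J$ of a partition of $I$, each with at least two elements. As $W$ is slanted, there are at least two blocks. Say that $1,2$ lie in one block and $3,4$ in another. Take
$$v=\mathbf e_1-\mathbf e_2-\mathbf e_3+\mathbf e_4,\qquad a=1,\qquad B=\{1,4\},$$
and take for the $A_i$ the set $\{2,4\}$ and the singletons outside $\{1,2,3,4\}$. In both cases the common kernel is $\mathbb Rv$, and discarding redundant sets gives independence.

Put $\rho_A=p(A)/|p|$ and $\bar y(A)=y(A)-\rho_A|y|$. These forms vanish at $p$ and agree with $y(A)$ on $L$. The form $\bar y(B)-\alpha\bar y(a)$ also vanishes at $v$. Hence there are rationals $\beta_i$ such that
$$\Lambda(y)=\bar y(B)-\alpha\,\bar y(a)-\sum_i\beta_i\,\bar y(A_i)$$
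vanishes on $W$. Exchanging the signs $\pm$ if necessary, assume that $\Lambda(w)\ge0$. For some integer $c$, we then have $\Lambda\ge-c$ on $Y^+$ and $\Lambda\le c$ on $Y^-$.

**Step 2: approximate multiplication.** The program $\mathrm{Up}$ uses $R$ as register $a$ and proceeds as follows.

1. Move at least $\rho_an$ agents from the reservoir to $R$.
2. For each $i$, take from the reservoir an amount $z_i$ with $\beta_i(z_i-\rho_{A_i}n)\ge0$, and distribute it over $A_i$.
3. Distribute the rest of the reservoir over the remaining registers, and test $Y^+$.
4. Collect the registers of $B$ in $R$, and all others in the reservoir.
5. Move at most $\rho_Bn$ agents from $R$ to the reservoir.

Each amount in steps 1, 2 and 5 is tested in a single spare register, so basic atoms suffice. The program $\mathrm{Down}$ reverses the inequalities in these steps and tests $Y^-$.

If $\mathrm{Up}$ takes $x$ to $x'$ through the tested vector $y$, then $\bar y(a)\ge x$ and $x'\ge\bar y(B)$. The opposite inequalities hold for $\mathrm{Down}$. Hence every execution satisfies
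$$\mathrm{Up}:\ x'\ge\alpha x-c,\qquad\qquad\mathrm{Down}:\ x'\le\alpha x+c. \tag{3}$$

These bounds are attained up to a constant. By independence, some integral $u\in L$ has $u(A_i)$ of the same sign as $\beta_i$ for all $i$. Add a large multiple of $\pm mu$ to $b^\pm$. This changes neither the patches nor the sizes, and ensures $\pm\beta_i\,\bar b^\pm(A_i)\ge0$.

Call the sizes $n=|b^\pm|+\lambda m|p|$ *good*, and consider the points $y=b^\pm+m(\lambda p+\mu v)$. They lie in $Y^\pm$ when $\lambda$ is large and $\mu/\lambda\ge0$ is small. They satisfy the inequalities of step 2, and
$$\bar y(a)=m\mu v_a+O(1),\qquad\bar y(B)=\alpha m\mu v_a+O(1).$$
For $\mu$ above a constant, we obtain an execution of $\mathrm{Up}$ from $\lfloor\bar y(a)\rfloor$ to $\lceil\bar y(B)\rceil$, and one of $\mathrm{Down}$ from $\lceil\bar y(a)\rceil$ to $\lfloor\bar y(B)\rfloor$.

After enlarging $c$, there is therefore a rational $\varepsilon\in(0,1)$ with the following property. For every large good $n$ and every real $\tau\in[c,\varepsilon n]$, each of the two programs has an execution with
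$$|x-\tau|\le c,\qquad|x'-\alpha\tau|\le c. \tag{4}$$

**Step 3: counters.** Represent a counter of value $K$ by two templates, holding values
$$x_{\rm high}\ge\alpha^{-K}\varepsilon n,\qquad x_{\rm low}\le\alpha^{-K}\varepsilon n,$$
each relative to its own population. Threshold tests establish these invariants for $K=0$. The operations are as follows.

| Operation | High template | Low template |
|---|---|---|
| Increment | add at least $c$; run the reverse of $\mathrm{Down}$ | remove at least $c$; run the reverse of $\mathrm{Up}$ |
| Decrement, after testing $K>0$ | add any amount; run $\mathrm{Up}$; add at least $c$ | remove any amount; run $\mathrm{Down}$; remove at least $c$ |
| Test $K=0$ | no action | check $x_{\rm low}>\varepsilon n/\alpha$ |
| Test $K>0$ | check $x_{\rm high}<\varepsilon n$ | no action |

By (3), every execution preserves the invariants. By the invariants, every successful test is truthful. So reaching the exit implies that the machine halts.

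Conversely, fix a halting computation. We show by induction on its steps that, for large good $n$, all held values can be kept within a constant of their ideal values $\alpha^{-K}\varepsilon n$. The constant depends on the computation but not on $n$.

Suppose that the high template holds $x_0$. For a decrement, apply (4) with $\tau=x_0+c$. For an increment, apply it with $\alpha\tau=x_0+2c$. In each case the preliminary addition can reach the starting value of the execution supplied by (4), and the new error is bounded in terms of the old one. The low template is symmetric.

All values involved are fixed positive fractions of $n$, up to constants. So for large $n$ each $\tau$ lies in $[c,\varepsilon n]$, and every truthful test succeeds. The program therefore reaches its exit. ∎

**Conclusion of the proof.** Lemmas A.2–A.4, with the implementation in Appendix A.3, give the undecidability claims of Theorem 5.4.

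Finally, we claim that $C$ is tame if and only if $(*)$ holds and $C\mathbin\triangle C^\infty$ is rigid. These conditions imply tameness by definition. If either fails, the proof of Lemma A.2 applies, so safety with $C$ is undecidable, and $C$ is not tame by Theorem 5.2.

Condition $(*)$ is a computable finite list of Presburger sentences. Rigidity of $X=C\mathbin\triangle C^\infty$ is decided by decomposing $\hat X$ into linear sets with independent periods and checking that each has at most one period. Tameness is therefore decidable. ∎
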